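# The Minimax Estimation Error of Classification from Positive, Unlabeled and Biased Negative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In PUbN classification, a classifier is learned from positive (P), unlabeled (U) and biased negative (bN) data, helped by an estimate of the selection probability with mean squared error $\epsilon$. The estimation error bound of Hsieh, Niu and Sugiyama (2019) adds up the sampling errors of the three datasets and a bias of order at least $\sqrt\epsilon$. It therefore never improves on the rate obtained by discarding the bN data. This paper determines the optimal bound. We propose a risk estimator based on successive clipping, which replaces the sum of the three sampling errors by their *median* and is consistent for every $\epsilon$. A lower bound matches our guarantee, up to a constant depending only on the loss, in the sample sizes, priors, complexity, confidence level, overlap and $\epsilon$. If the output may be modified outside the model, the overlap terms disappear. The resulting rate is optimal for every class of VC dimension at least three when the P and bN priors are bounded away from zero.

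## 1 Introduction

Positive-unlabeled (PU) learning trains a binary classifier without labeled negative examples. In many applications some negative examples are available, but they cover only part of the negative class, such as a few topics among all irrelevant documents. Hsieh et al. (2019) formalized this situation as PUbN learning. Their method estimates the probability $\sigma(x)$ that an example belongs to the P or bN population, and then minimizes a reweighted empirical risk.

Their main theorem can be summarized as follows. Let $r_{\rm P},r_{\rm bN},r_{\rm U}$ be the sampling errors of the three datasets. Let $\hat\sigma$ be the estimate of $\sigma$, $\epsilon$ its mean squared error, $\eta$ a threshold, and $\zeta=p(\hat\sigma\le\eta)$. The estimation error is at most of order

$$r_{\rm U}+\frac{r_{\rm P}+r_{\rm bN}}{\eta}+\sqrt{\zeta\epsilon}+\frac{\sqrt{(1-\zeta)\epsilon}}{\eta}.\tag{1}$$

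Unbiased PU learning ignores both $\hat\sigma$ and the bN data, and already achieves

$$r_{\rm P}+r_{\rm U}\tag{2}$$

(du Plessis et al., 2015; Niu et al., 2016). Mansouri and Ben-David (2025) proved nearly matching lower bounds for PU learning of VC classes. Later work adapted the PUbN risk to selectively labeled data (Wang et al., 2026) and minimized the variance of rewritten risks when the negative data are representative (Hirose et al., 2026). To our knowledge, (2) has remained the best general guarantee for PUbN learning, so the available bounds do not say when bN data help.

We make three contributions.

1. We give a risk estimator whose error bound is, up to an absolute constant, no larger than (1) or (2), under the assumptions of Hsieh et al. It can be smaller than both by an arbitrarily large factor (Theorem 1).
2. We put the bound in closed form and prove that it is minimax optimal, with no logarithmic gap (Theorems 2 and 3).
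3. We show that a learner allowed to leave the model avoids $\eta$ and $\zeta$ altogether, and we prove a matching lower bound for VC classes (Theorem 4). As a consequence, the number of U examples needed can be independent of the complexity of the classifier, even when $\sigma$ has to be learned.

**Relation with Adaptive Estimation.** Adapting to an unknown bias by comparing confidence intervals goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997). Chen et al. (2021) anchor a biased estimator to an unbiased one, and Kiryo et al. (2017) clip a partial PU risk at zero. Our estimator combines these ideas. It also uses the known priors to turn lower confidence bounds into upper ones.

**Relation with Structure-agnostic Estimation.** As in (1), we assume nothing about $\sigma$ beyond its distance from a given estimate. Balakrishnan et al. (2023) introduced minimax analysis under this kind of assumption for scalar functionals. Our lower bounds adopt their viewpoint and use hypercube constructions of Assouad's type.

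## 2 Problem Setting

In this section, we fix the notation and recall the two existing risk estimators.

### 2.1 PUbN Classification

Let $(x,y,s)$ be random, with $y,s\in\{\pm1\}$ and $s=+1$ whenever $y=+1$. The priors

$$\pi=p(y=+1)>0,\qquad \rho=p(y=-1,s=+1)>0,\qquad \kappa=1-\pi-\rho$$

are known. Define three measures on the input space by

$$a=p(\cdot,y=+1),\qquad b=p(\cdot,y=-1,s=+1),\qquad c=p(\cdot,s=-1).$$

The marginal of $x$ is $p=a+b+c$. With $\sigma(x)=p(s=+1\mid x)$ we have $a+b=\sigma p$. For a measure $m$, write $m(h)=\int h\,dm$ and $|m|=m(1)$.

We observe independent i.i.d. samples of sizes $n_{\rm P},n_{\rm bN},n_{\rm U}$ from $a/\pi$, $b/\rho$ and $p$. We are also given a $[0,1]$-valued function $\hat\sigma$ that is independent of these samples, and we set $\epsilon=p((\hat\sigma-\sigma)^2)$.

The model $\mathcal G$ consists of functions bounded by $C_g$. On $[-C_g,C_g]$, the loss $\ell$ is $L$-Lipschitz and, after rescaling, takes values in $[0,1]$. These are the assumptions of Hsieh et al. They cover the zero-one loss for $\pm1$-valued classes, through $\ell(z)=(1-z)/2$. The risk is $R(g)=\mathbb E\,\ell(yg(x))$, and $g^*$ minimizes it over $\mathcal G$. As usual, we assume that suprema are measurable and minima are attained.

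Let $\mathfrak R_{n,q}(\mathcal G)=\mathbb E\sup_g\frac1n\sum_i\xi_ig(x_i)$ be the Rademacher complexity for $n$ points drawn from $q$. For a confidence parameter $t\ge1$, the sampling error of $m\in\{a,b,p\}$ is

$$r_m=|m|\min\Big\{1,\ L\,\mathfrak R_{n,q}(\mathcal G)+\sqrt{t/n}\Big\},$$

where $q=m/|m|$ and $n$ is the corresponding sample size. We write $r_{\rm P},r_{\rm bN},r_{\rm U}$ for $r_a,r_b,r_p$. The published versions of (1) and (2) omit the truncation at 1, which only makes them larger. Throughout, $\lesssim$ hides an absolute constant, $\wedge$ denotes a minimum, and $\operatorname{med}$ denotes a median.

### 2.2 Existing Risk Estimators

Let $f_g^\pm=\ell(\pm g)$ and $\mathcal F=\{f_g^\pm,\,1-f_g^\pm:g\in\mathcal G\}$. Unbiased PU learning replaces the integrals in

$$R(g)=a(f_g^+)-a(f_g^-)+p(f_g^-)\tag{3}$$

by sample averages. Hsieh et al. instead write $R(g)=a(f_g^+)+b(f_g^-)+c(f_g^-)$ and estimate the last term with the weights

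$$v_\eta=\mathbb 1_{\hat\sigma\le\eta}\,(1-\hat\sigma),\qquad w_\eta=\mathbb 1_{\hat\sigma>\eta}\,\frac{1-\hat\sigma}{\hat\sigma}.$$

Since $a+b=\sigma p$, we have

$$p(v_\eta f)+a(w_\eta f)+b(w_\eta f)-c(f)=p\big(f(\sigma-\hat\sigma)(1+w_\eta)\big).\tag{4}$$

For $f\in\mathcal F$, the absolute value of this bias is at most

$$B_\eta=p\big(|\sigma-\hat\sigma|(1+w_\eta)\big)\le\sqrt{\zeta\epsilon}+\sqrt{(1-\zeta)\epsilon}/\eta .$$

A sharper analysis of their estimator cannot remove the bias. Take two points $x_\pm$ and $\mathcal G=\{g,-g\}$ with $g(x_\pm)=\pm1$. Suppose that $\Delta=\ell(-1)-\ell(1)>0$. For $0<\epsilon\le1/9$, set

$$a(x_\pm)=\tfrac16\pm\tfrac{\sqrt\epsilon}8,\quad b(x_\pm)=\tfrac16\mp\tfrac{\sqrt\epsilon}8,\quad c(x_\pm)=\tfrac16,\quad\hat\sigma(x_\pm)=\tfrac23\mp\sqrt\epsilon.$$

Then $R(-g)-R(g)=\Delta\sqrt\epsilon/2$, and the bias (4) lowers this difference by at least $\Delta\sqrt\epsilon$. For every $\eta$, their empirical risk minimizer therefore converges to the wrong classifier.

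## 3 Method

In this section, we define the clipped risk estimator, bound its error and establish its optimality. Proofs are given in the Appendix.

### 3.1 Risk Estimator

Fix $\delta\in(0,1)$ and a finite set of thresholds $H=\{\eta_1<\dots<\eta_J=1\}\subset(0,1]$. Set $t=\ln(36J/\delta)$. To compete with a single threshold $\eta$, it is enough to take $H=\{\eta,1\}$.

**Lower confidence bounds.** Let $m\in\{a,b,p\}$, and let $w\ge0$ be a bounded weight function. Denote by $\hat q$ the empirical distribution of the corresponding $n$ points, and by $\hat{\mathfrak R}$ the empirical Rademacher complexity on them. For $f\in\mathcal F$, define

$$\underline m_w(f)=|m|\left[\hat q(wf)-8\hat{\mathfrak R}(w\mathcal F)-2\sqrt{\frac{\hat q(w^2)\,t}{n}}-\frac{13\|w\|_\infty t}{n}\right]_+ .$$

We omit the subscript when $w=1$. Lemma 1 below shows that $\underline m_w(f)$ underestimates $m(wf)$ by at most a constant times

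$$E_m(w)=\min\left\{m(w),\ |m|\Big(L\,\mathfrak R_{n,q}(w\mathcal G)+\sqrt{\frac{q(w^2)\,t}{n}}+\frac{\|w\|_\infty t}{n}\Big)\right\}.$$

The contraction inequality gives $\mathfrak R_{n,q}(w\mathcal G)\le\|w\|_\infty\mathfrak R_{n,q}(\mathcal G)$, and hence

$$E_m(w)\le2\|w\|_\infty r_m.\tag{5}$$

**Successive clipping.** If a measure has known mass $\mu$, a lower bound on the integral of $1-f$ gives an upper bound on the integral of $f$. Given functionals $\Lambda_1,\dots,\Lambda_k$ on $\mathcal F$, we therefore set $T_0=0$ and

$$T_j(f)=\min\big\{\max\{T_{j-1}(f),\Lambda_j(f)\},\ \mu-\Lambda_j(1-f)\big\},$$

and define $\operatorname{Clip}_\mu(\Lambda_1,\dots,\Lambda_k)=T_k$.

When the functionals are listed in decreasing order of their bias bounds, the result inherits the best of their error bounds (Lemma 2). Only this order has to be known. It is available here because $B_\eta$ is non-increasing in $\eta$.

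**Algorithm 1: Clipped PUbN Classification**

1. For $\eta\in H$, let $\Lambda_\eta=\underline p_{v_\eta}+\underline a_{w_\eta}+\underline b_{w_\eta}$.
2. Let $\tilde c=\operatorname{Clip}_\kappa(\Lambda_{\eta_1},\dots,\Lambda_{\eta_J},0)$.
3. Let $\tilde a=\operatorname{Clip}_\pi(\underline p-\underline b-\tilde c,\ \underline a)$ and $\tilde p=\operatorname{Clip}_1(\underline a+\underline b+\tilde c,\ \underline p)$.
4. Return a minimizer $\tilde g\in\mathcal G$ of $\tilde R(g)=\tilde a(f_g^+)-\tilde a(f_g^-)+\tilde p(f_g^-)$.

The algorithm uses neither $\epsilon$ nor $\zeta$.

### 3.2 Estimation Error Bound

**Theorem 1.** *Let $\Gamma_\eta=E_p(v_\eta)+E_a(w_\eta)+E_b(w_\eta)+B_\eta$. With probability at least $1-\delta$,*

$$R(\tilde g)-R(g^*)\le2\sup_{g\in\mathcal G}|\tilde R(g)-R(g)|\lesssim\operatorname{med}\{r_{\rm P},r_{\rm bN},r_{\rm U}\}+\min\Big\{r_{\rm P}+r_{\rm U},\ \kappa,\ \min_{\eta\in H}\Gamma_\eta\Big\}.$$

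Take $H=\{\eta,1\}$. By (5), the right-hand side is at most a constant times (1). It is also at most twice (2). Thus, when the Rademacher complexities vanish, the method is consistent however poor $\hat\sigma$ is.

For a closed form we use the condition under which Hsieh et al. state their convergence rate, read uniformly in $q$:

$$\mathfrak R_{n,q}(\mathcal G)\le C_{\mathcal G}/\sqrt n\quad\text{for all }n\text{ and }q.\tag{A}$$

It holds for norm-bounded linear models, and with $C_{\mathcal G}\lesssim\sqrt d$ for binary classes of VC dimension $d$. For a complexity parameter $D$, let

$$\alpha=\pi\Big(1\wedge\frac D{n_{\rm P}}\Big),\qquad\beta=\rho\Big(1\wedge\frac D{n_{\rm bN}}\Big),\qquad u=1\wedge\frac D{n_{\rm U}}.$$

The corresponding sampling errors are $\bar r_{\rm P}=\sqrt{\pi\alpha}$, $\bar r_{\rm bN}=\sqrt{\rho\beta}$ and $\bar r_{\rm U}=\sqrt u$. Define

$$M(\omega)=\operatorname{med}\{\bar r_{\rm P},\bar r_{\rm bN},\bar r_{\rm U}\}+\min\{\bar r_{\rm P}+\bar r_{\rm U},\ \kappa,\ \omega\}$$

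and the overlap term

$$\Omega=\min\left\{\sqrt{\kappa u},\ \ \big(\zeta\wedge\sqrt{\zeta u}\big)+\frac{\sqrt{\alpha(\pi\wedge\eta\kappa)}+\sqrt{\beta(\rho\wedge\eta\kappa)}+\sqrt{\kappa\epsilon}}{\eta}\right\}.$$

Multiplying $D$ by a constant changes these quantities by at most a constant factor.

**Theorem 2.** *Assume (A) and let $D=L^2C_{\mathcal G}^2+t$. With probability at least $1-\delta$, for every $\eta\in H$, with $\zeta=p(\hat\sigma\le\eta)$,*

$$R(\tilde g)-R(g^*)\lesssim M(\sqrt\epsilon+\Omega).$$

For example, let $\epsilon=\zeta=0$ and fix $\eta$. The bound is then at most of order $\bar r_{\rm P}+\bar r_{\rm bN}$, even if $n_{\rm U}=1$. In that case (1) and (2) are both vacuous.

### 3.3 Minimax Lower Bound

The next theorem shows that Theorem 2 cannot be improved as a function of its parameters. Learners may be randomized and may know all of these parameters.

**Theorem 3.** *Suppose that $\Delta=\ell(-1)-\ell(1)>0$. Fix any priors and sample sizes, an integer $d\ge1$, $\epsilon\ge0$ and $\delta\le1/16$. Fix $\eta\in(0,1)$ and $\zeta\in[0,1]$ with $2\eta(1-\zeta)\le\pi+\rho$. Let $D=d+\ln(1/\delta)$.*

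*There are a function $\hat\sigma$ and a class $\mathcal G$ of linear functions, with $C_g=1$ and satisfying (A) with $C_{\mathcal G}=\sqrt d$, for which the following holds. For every learner $\hat g$ with values in $\mathcal G$, some distribution with the given priors, with $p((\hat\sigma-\sigma)^2)\le\epsilon$ and with $p(\hat\sigma\le\eta)\le\zeta$, satisfies*

$$R(\hat g)-R(g^*)\gtrsim\Delta\,M(\sqrt\epsilon+\Omega)$$

*with probability greater than $\delta$.*

The condition on $(\eta,\zeta)$ is close to mere feasibility: when $\hat\sigma=\sigma$, Markov's inequality forces $\eta(1-\zeta)\le\pi+\rho$. The choice $\zeta=1$, which assumes no overlap, is always allowed.

### 3.4 Removing the Overlap Term

The term $\Omega$ arises because members of $\mathcal G$ may differ where $\sigma$ is small. Most examples there are negative, so a learner that may leave $\mathcal G$ can simply predict the negative class. We require the following of the loss.

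**(N)** There are $\eta_0\in(0,1)$ and $z_0\in[-C_g,C_g]$ such that, for every $\varphi\in[0,\eta_0]$, the point $z_0$ minimizes $\varphi\ell(z)+(1-\varphi)\ell(-z)$ over $[-C_g,C_g]$.

With $z_0=-C_g$, this holds for the zero-one and sigmoid losses with $\eta_0=1/2$, and for the logistic loss with $\eta_0=1/(1+e^{C_g})$. Let $g^\circ$ equal $g$ on $S=\{\hat\sigma>\eta_0\}$ and $z_0$ elsewhere, and let $\mathcal G^\circ=\{g^\circ:g\in\mathcal G\}$.

**Theorem 4.**

*(i) Assume (A) and (N), and let $D=L^2C_{\mathcal G}^2+\ln(36/\delta)$. There is a learner $\check g$ with values in $\mathcal G\cup\mathcal G^\circ$, which uses $D$ but not $\epsilon$, such that with probability at least $1-\delta$,*

$$R(\check g)-R(g^*)\lesssim M(\sqrt\epsilon)/\eta_0.$$

*(ii) Consider the zero-one loss and any binary class $\mathcal G$ of finite VC dimension $d\ge3$. Let $\pi,\rho\ge\pi_0>0$, $\delta\le1/16$ and $D=d+\ln(1/\delta)$. For all sample sizes and all $\epsilon\ge0$, there is a function $\hat\sigma$ for which the following holds. For every learner $\hat g$ returning an arbitrary binary classifier, some distribution with these priors and with $p((\hat\sigma-\sigma)^2)\le\epsilon$ satisfies*

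$$R(\hat g)-R(g^*)\ge C(\pi_0)\,M(\sqrt\epsilon)$$

*with probability greater than $\delta$. The constant $C(\pi_0)>0$ depends only on $\pi_0$.*

### 3.5 PU Learning Revisited

We can now say when bN data improve the worst-case rate. With no information on $\sigma$, that is, with $\epsilon=\zeta=1$, the optimal rate is $M(\infty)$. If $\kappa$ is bounded away from zero, this has the same order as (2). Any gain must therefore come from a small $\kappa$ or from information on $\sigma$. That information can be learned from the same data.

**Corollary 1.** *Assume (A) and (N), and let each sample have at least two points. Let $\Sigma$ be a finite class of $[0,1]$-valued functions, and let $\epsilon_\Sigma=\min_{h\in\Sigma}p((h-\sigma)^2)$. There is a learner, given no $\hat\sigma$, that achieves with probability at least $1-2\delta$*

$$R(\check g)-R(g^*)\lesssim\frac1{\eta_0}\left(\bar r_{\rm P}+\bar r_{\rm bN}+\sqrt{\epsilon_\Sigma}+\sqrt{\Big(\frac\pi{n_{\rm P}}+\frac\rho{n_{\rm bN}}+\frac1{n_{\rm U}}\Big)\ln\frac{2|\Sigma|}\delta}\right),$$

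*with $D$ as in Theorem 4(i).*

Take the zero-one loss, fixed priors, VC dimension $d\ge3$ and $\sigma\in\Sigma$. Given enough P and bN data, a small excess risk $\omega$ is reached with $O(\omega^{-2}\ln(2|\Sigma|/\delta))$ unlabeled examples, independently of $d$ and with no overlap assumption.

In contrast, a PU learner needs at least of order $d/\omega^2$ unlabeled examples, even with arbitrarily many P examples and with $\sigma$ known exactly. This follows from Theorem 4(ii) with $\epsilon=0$ and $n_{\rm bN}=1$, because then $M(0)\ge\rho\wedge\bar r_{\rm U}$.

## 4 Conclusion

We have determined the minimax estimation error of PUbN classification in terms of the parameters of the bound of Hsieh et al. (2019). It is the median of the three sampling errors plus a term that never exceeds the PU rate, and it is attained without knowing the accuracy of $\hat\sigma$. These are worst-case statistical results, and particular models may allow faster rates. We have not optimized the constants or studied the cost of minimizing the clipped risk, which need not be convex.

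# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We use three standard facts.

**(F1)** For a class of $[0,W]$-valued functions with variances at most $v$ and Rademacher complexity $\mathfrak R$, with probability at least $1-2e^{-t}$, all sample means are within $4\mathfrak R+\sqrt{2vt/n}+4Wt/(3n)$ of their expectations (Bartlett et al., 2005, Theorem 2.1).

**(F2)** Let $Z$ be a sum of independent $[0,1]$-valued variables, or $n$ times the empirical Rademacher complexity of a $[-1,1]$-valued class. Then $Z$ is self-bounding, so with probability at least $1-2e^{-t}$,

$$|Z-\mathbb EZ|\le\sqrt{2t\,\mathbb EZ}+2t/3\le\mathbb EZ/2+2t$$

(Boucheron et al., 2013, Section 3.3 and Theorem 6.12).

**(F3)** Applying an $L$-Lipschitz map to each coordinate, possibly a different map for each, multiplies the empirical Rademacher complexity by at most $L$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9).

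**Lemma 1.** *For fixed $m$ and $w$, with probability at least $1-6e^{-t}$, every $f\in\mathcal F$ satisfies $0\le m(wf)-\underline m_w(f)\lesssim E_m(w)$.*

*Proof.* We may assume $q(w)>0$. Write $W=\|w\|_\infty$, $\mathfrak R=\mathfrak R_{n,q}(w\mathcal F)$ and $\hat{\mathfrak R}=\hat{\mathfrak R}(w\mathcal F)$. Subtracting $W/2$ from every function leaves $\hat{\mathfrak R}$ unchanged. Thus (F2) applies to $2n\hat{\mathfrak R}/W$ and to $n\hat q(w^2)/W^2$, and gives

$$|\hat{\mathfrak R}-\mathfrak R|\le\frac{\mathfrak R}2+\frac{Wt}n,\qquad|\hat q(w^2)-q(w^2)|\le\frac{q(w^2)}2+\frac{2W^2t}n.$$

Combine these with (F1) for $v=q(w^2)$. With probability at least $1-6e^{-t}$,

$$\sup_f|\hat q(wf)-q(wf)|\le8\hat{\mathfrak R}+2\sqrt{\frac{\hat q(w^2)t}n}+\frac{13Wt}n\lesssim\mathfrak R+\sqrt{\frac{q(w^2)t}n}+\frac{Wt}n.$$

Hence $m(wf)-\underline m_w(f)$ is non-negative and at most $2|m|$ times the middle expression. It is also at most $m(w)$, since $\underline m_w\ge0$.

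It remains to bound $\mathfrak R$. The class $w\mathcal F$ is a union of four classes indexed by $\mathcal G$. Let $Z_k$ be the supremum of the Rademacher average over the $k$-th class, and let $Y_k\le Z_k$ be its value at one fixed member. The maps $z\mapsto w(x_i)\ell(\pm z/w(x_i))$, taken to be zero when $w(x_i)=0$, are $L$-Lipschitz, and the same holds with $1-\ell$ in place of $\ell$. So (F3) gives $\mathbb EZ_k\le L\mathfrak R_{n,q}(w\mathcal G)$. Moreover $\mathbb EY_k=0$ and $\mathbb E|Y_k|\le\sqrt{q(w^2)/n}$. From $\max_kZ_k\le\sum_k(Z_k-Y_k)+\sum_k|Y_k|$ we get

$$\mathfrak R\le4L\mathfrak R_{n,q}(w\mathcal G)+4\sqrt{q(w^2)/n}.\qquad\square$$

**Lemma 2.** *Let $m$ be a measure of mass $\mu$. Suppose that $E_j\ge0$, that $B_1\ge\dots\ge B_k\ge0$, and that*

$$-E_j-B_j\le\Lambda_j(f)-m(f)\le B_j\quad\text{for all }j\text{ and all }f\in\mathcal F.$$

*Then $|\operatorname{Clip}_\mu(\Lambda_1,\dots,\Lambda_k)(f)-m(f)|\le\min_j(E_j+B_j)$ for all $f\in\mathcal F$.*

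*Proof.* Fix $f$ and let $U_j=\mu-\Lambda_j(1-f)$. The hypothesis applied to $1-f$ gives $-B_j\le U_j-m(f)\le E_j+B_j$. Since $T_j(f)$ lies between $\Lambda_j(f)\wedge U_j$ and $U_j$, its error is at most $E_j+B_j$.

We also have $T_{j-1}(f)\wedge U_j\le T_j(f)\le\max\{T_{j-1}(f),\Lambda_j(f)\}$, and therefore

$$|T_j(f)-m(f)|\le\max\{|T_{j-1}(f)-m(f)|,\ B_j\}.$$

Because the $B_j$ are non-increasing, no step after the $j$-th can raise the error above $E_j+B_j$. $\square$

Algorithm 1 involves at most $3+3J\le6J$ pairs $(m,w)$. Lemma 1 thus holds for all of them with probability at least $1-\delta$, and we work on this event. Let $e_a,e_c,e_p$ be the uniform errors of $\tilde a,\tilde c,\tilde p$ over $\mathcal F$.

By (4), $\Lambda_\eta$ satisfies the hypothesis of Lemma 2 for the measure $c$, with $B=B_\eta$ and $E\lesssim E_p(v_\eta)+E_a(w_\eta)+E_b(w_\eta)$. The zero functional satisfies it with $B=0$ and $E=\kappa$. Hence

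$$e_c\lesssim\kappa\wedge\min_{\eta\in H}\Gamma_\eta.$$

For each clipping in Step 3, take $E_1=0$, let $B_1$ be the uniform error of the first functional, and take $B_2=0$. Since $p=a+b+c$, Lemma 2 and (5) give

$$e_a\lesssim r_{\rm P}\wedge(r_{\rm U}+r_{\rm bN}+e_c),\qquad e_p\lesssim r_{\rm U}\wedge(r_{\rm P}+r_{\rm bN}+e_c).$$

For non-negative numbers, $x\wedge(y+z)\le(x\wedge y)+(x\wedge z)$. Also, the median of three numbers is the largest of their pairwise minima. Therefore

$$e_a+e_p\lesssim\operatorname{med}\{r_{\rm P},r_{\rm bN},r_{\rm U}\}+\min\{r_{\rm P}+r_{\rm U},\,e_c\}.$$

By (3), $\sup_g|\tilde R(g)-R(g)|\le2e_a+e_p$. The first inequality of the theorem holds because $\tilde g$ minimizes $\tilde R$. $\square$

### A.2 Proof of Theorem 2

The next lemma uses the central limit argument behind Pisier's observation that equal-norm type 2 implies type 2 (see James, 1978).

**Lemma 3.** *Under (A), $\mathfrak R_{n,q}(w\mathcal G)\le2C_{\mathcal G}\sqrt{q(w^2)/n}$.*

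*Proof.* Fix $x_1,\dots,x_n$, and put $w_i=w(x_i)$ and $A^2=\sum_iw_i^2$. We may assume $A>0$. Draw independent indices $I_1,I_2,\dots$, each equal to $i$ with probability $w_i^2/A^2$, and define a random vector $Y_N$ by

$$Y_{N,i}=N^{-1/2}\sum_{k\le N}\xi_k\mathbb 1_{I_k=i}.$$

Let $\Psi(z)=\sup_g\sum_iz_ig(x_i)$. Condition (A), applied to the law of $x_{I_1}$, gives $\mathbb E\Psi(Y_N)\le C_{\mathcal G}$.

As $N\to\infty$, $Y_N$ converges in law to $(w_iZ_i/A)_i$, where the $Z_i$ are independent standard normal variables. The function $\Psi$ is Lipschitz and $\mathbb E\|Y_N\|^2=1$, so the expectations converge. Hence $\mathbb E\sup_g\sum_iZ_iw_ig(x_i)\le C_{\mathcal G}A$.

Write $Z_i=\xi_i|Z_i|$ and apply Jensen's inequality to the $|Z_i|$. Since $\mathbb E|Z_i|>1/2$, we obtain $\mathbb E_\xi\sup_g\sum_i\xi_iw_ig(x_i)\le2C_{\mathcal G}A$. Finally, average over the sample and use $\mathbb EA\le\sqrt{n\,q(w^2)}$. $\square$

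Let $\tau_a=\alpha$, $\tau_b=\beta$ and $\tau_p=u$. We claim that, for $0\le w\le W$,

$$E_m(w)\lesssim m(w)\wedge\sqrt{\tau_mW\,m(w)}.\tag{6}$$

If $D\ge n$, then $\tau_m=|m|$ and the claim follows from $m(w)\le W|m|$. Otherwise, Lemma 3 gives

$$E_m(w)\lesssim m(w)\wedge\big(\sqrt{\tau_m\,m(w^2)}+\tau_mW\big),$$

and the claim follows from $m(w^2)\le Wm(w)$ and $x\wedge y\le\sqrt{xy}$.

Under (A), each sampling error is at most a constant times its barred version. If $\sqrt\epsilon+\Omega>\kappa$, the result is therefore immediate from Theorem 1. So assume that $\sqrt\epsilon+\Omega\le\kappa$. Then

$$p(1-\hat\sigma)\le\kappa+\sqrt\epsilon\le2\kappa,\qquad\|1-\hat\sigma\|_{L^2(p)}\le\sqrt\kappa+\sqrt\epsilon\le2\sqrt\kappa.$$

Since $w_1=0$, (6) gives $\Gamma_1\lesssim\sqrt{\kappa u}+\sqrt\epsilon$. This suffices if $\Omega=\sqrt{\kappa u}$.

Otherwise $\Omega$ equals the second expression in its definition, so $\sqrt{\kappa\epsilon}/\eta\le\kappa$. The Cauchy–Schwarz inequality gives $p(|\sigma-\hat\sigma|w_\eta)\le2\sqrt{\kappa\epsilon}/\eta$. Consequently

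$$B_\eta\le\sqrt\epsilon+\frac{2\sqrt{\kappa\epsilon}}\eta,\qquad(a+b)(w_\eta)=p(\sigma w_\eta)\le p(1-\hat\sigma)+2\kappa\le4\kappa.$$

As $w_\eta\le1/\eta$, we get $a(w_\eta)\le4(\pi\wedge\eta\kappa)/\eta$ and $b(w_\eta)\le4(\rho\wedge\eta\kappa)/\eta$. Also $v_\eta\le1$ and $p(v_\eta)\le\zeta$. Substituting these bounds into (6) yields $\Gamma_\eta\lesssim\sqrt\epsilon+\Omega$. $\square$

### A.3 Proof of Theorem 3

Let $\Phi(x,\tau)=x\wedge\sqrt{x\tau}$. Then $\bar r_{\rm P}=\Phi(\pi,\alpha)$, $\bar r_{\rm bN}=\Phi(\rho,\beta)$ and $\bar r_{\rm U}=\Phi(1,u)$.

A *design* consists of non-negative masses $(a_0,b_0,c_0)\le(\pi,\rho,\kappa)$ and a perturbation $(\dot a,\dot b,\dot c)\in\mathbb R^3$. Write

$$p_0=a_0+b_0+c_0>0,\qquad\sigma_0=(a_0+b_0)/p_0,\qquad\dot p=\dot a+\dot b+\dot c.$$

For $K\ge1$, the design is *$K$-admissible* if

$$|\dot a|\le K\Phi(a_0,\alpha),\quad|\dot b|\le K\Phi(b_0,\beta),\quad|\dot p|\le K\Phi(p_0,u),$$

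$$|\dot c|\le Kc_0,\qquad|\dot a+\dot b-\sigma_0\dot p|\le K\sqrt{\epsilon p_0}.$$

Its *value* is $V=|\dot a-\dot b-\dot c|$. After negating the perturbation if necessary, we have $V=\dot a-\dot b-\dot c$.

Set $\gamma=1/(24K)$. Given $2k$ points $x_{j,\pm}$ and $\theta\in\{\pm1\}^k$, put

$$a_\theta(x_{j,\pm})=\frac{a_0\pm\gamma\theta_j\dot a}{2k},$$

and define $b_\theta$ and $c_\theta$ in the same way. Let $\hat\sigma=\sigma_0$ on these points. Place the remaining masses $(\pi-a_0,\rho-b_0,\kappa-c_0)$ on other points, independently of $\theta$, with $\hat\sigma=\sigma$ there. Each $\theta$ then defines a distribution with the prescribed priors.

**Lemma 4.** *Let the design be $K$-admissible, and let $d\le4k$, $\delta\le1/16$ and $D=d+\ln(1/\delta)$. Each of these distributions satisfies $p_\theta((\hat\sigma-\sigma)^2)\le\epsilon$. For every estimator $\hat\theta\in\{\pm1\}^k$, there is a $\theta$ under which the Hamming distance $d_H(\hat\theta,\theta)$ is at least $k/4$ with probability greater than $\delta$.*

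*Proof.* Every perturbed mass is at least half of its unperturbed value. Hence

$$p_\theta((\hat\sigma-\sigma)^2)=\sum_{j,\pm}\frac{\big((a_\theta+b_\theta-\sigma_0p_\theta)(x_{j,\pm})\big)^2}{p_\theta(x_{j,\pm})}\le\frac{2\gamma^2(\dot a+\dot b-\sigma_0\dot p)^2}{p_0}\le\epsilon.$$

For one P example, the $\chi^2$-divergence between the perturbed and unperturbed laws, in either direction, is at most

$$\frac{2\gamma^2\dot a^2}{\pi a_0}\le\frac{2D}{24^2\,n_{\rm P}}.$$

It is zero if $a_0=0$. The analogous bounds hold for bN and U examples.

Let $\theta$ be uniform. Let $Q$ be the joint law of $\theta$, the data and the estimator's randomness, and let $Q_0$ be the same law with unperturbed data. Put $\lambda=\ln(1/\delta)$, so that $D\le5\max\{k,\lambda\}$. Since $1+\chi^2$ is multiplicative over independent examples, both $1+\chi^2(Q\|Q_0)$ and $1+\chi^2(Q_0\|Q)$ are at most

$$\exp(6D/24^2)\le\exp(\max\{k,\lambda\}/16).$$

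Let $A=\{d_H(\hat\theta,\theta)\ge k/4\}$. Under $Q_0$ the distance is Binomial$(k,1/2)$. Thus $Q_0(A)\ge1/2$, and $Q_0(A^c)\le e^{-k/8}$ by Hoeffding's inequality. We now apply the Cauchy–Schwarz inequality in each of two cases.

- If $k\ge\lambda$, then $Q(A^c)\le(e^{-k/8}e^{k/16})^{1/2}\le16^{-1/32}<15/16$. So $Q(A)>\delta$.
- If $k<\lambda$, then $1/4\le Q_0(A)^2\le Q(A)\,\delta^{-1/16}$. So $Q(A)\ge\delta^{1/16}/4>\delta$.

In both cases, some $\theta$ gives $A$ probability greater than $\delta$. $\square$

**The class.** Take the input space $[0,1]\times\{0,\pm e_1,\dots,\pm e_d\}$, where the $e_j$ are the standard basis vectors. Set $\hat\sigma(z,v)=z$ and

$$\mathcal G=\{g_\vartheta(z,v)=\vartheta^\top v:\vartheta\in\{\pm1\}^d\}.$$

Since $\|\vartheta\|=\sqrt d$ and $\|v\|\le1$, condition (A) holds with $C_{\mathcal G}=\sqrt d$. Let $k=d$ and $x_{j,\pm}=(\sigma_0,\pm e_j)$.

Write $\bar\sigma=\pi+\rho$. Every design used below satisfies

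$$a_0+b_0\le\bar\sigma/4,\qquad\text{and either }\sigma_0>\eta\text{ or }p_0\le\zeta.\tag{7}$$

Put $c$-mass $\min\{\kappa-c_0,\ \zeta-p_0\mathbb 1_{\sigma_0\le\eta}\}$ at $(0,0)$. Put all other remaining mass at $(\sigma_1,0)$, where $\sigma_1$ is the fraction of that mass coming from $a+b$. Either $\sigma_1=1$, or this point has mass at most $1-\zeta$, in which case $\sigma_1\ge3\bar\sigma/(4(1-\zeta))$. In both cases $\sigma_1>\eta$, so $p_\theta(\hat\sigma\le\eta)\le\zeta$.

Up to a term independent of $\vartheta$, the risk $R(g_\vartheta)$ equals

$$-\frac\Delta2\,(a_\theta-b_\theta-c_\theta)(g_\vartheta)=-\frac{\Delta\gamma V}{2d}\,\theta^\top\vartheta.$$

The estimation error of $g_\vartheta$ is thus $\Delta\gamma V\,d_H(\vartheta,\theta)/d$. By Lemma 4, it suffices to find an $O(1)$-admissible design that satisfies (7) and has $V\gtrsim M(\sqrt\epsilon+\Omega)$. We bound $M(\sqrt\epsilon+\Omega)$ by a sum of nine terms $h_i$, and find a design with $V\gtrsim h_i$ for each nonzero term. The design for the largest term then proves the theorem.

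**The first five terms.** We have $M(\sqrt\epsilon)\le h_1+\dots+h_5$, with the $h_i$ given below.

| $i$ | $h_i$ | $(\dot a,\dot b,\dot c)/h_i$ | $V/h_i$ |
|---|---|---|---|
| 1 | $\bar r_{\rm P}\wedge\bar r_{\rm bN}$ | $(1,-1,0)$ | $2$ |
| 2 | $\bar r_{\rm P}\wedge\kappa\wedge\sqrt\epsilon$ | $(1,0,-1)$ | $2$ |
| 3 | $\bar r_{\rm U}\wedge\kappa\wedge\sqrt\epsilon$ | $(0,0,1)$ | $1$ |
| 4 | $\bar r_{\rm bN}\wedge\bar r_{\rm U}$ | $(0,\sigma_0,1-\sigma_0)$ | $1$ |
| 5 | $\bar r_{\rm P}\wedge\bar r_{\rm U}$ | $(\sigma_0,0,1-\sigma_0)$ | $\lvert2\sigma_0-1\rvert$ |

In rows 1 and 2, $\dot p=0$. In rows 1, 4 and 5, $\dot a+\dot b-\sigma_0\dot p=0$. In rows 4 and 5, $\dot c=h_ic_0/p_0\le c_0/p_0$. It follows that all five rows are $K$-admissible whenever

$$(a_0,b_0,c_0)\ge(\pi,\rho,\kappa)/K.\tag{8}$$

Take the masses $(\pi,\rho,\kappa)/4$, for which $\sigma_0=\bar\sigma$ and $p_0=1/4$. They satisfy (7), because $\bar\sigma\le\eta$ implies $\zeta\ge1/2$. This settles rows 1–4, and also row 5 when $\bar\sigma\le1/3$. If $\bar\sigma>1/3$, use the masses $(\pi,\rho,0)/4$ for row 5. Then $\sigma_0=1$ and $p_0>1/12$, so the design is 12-admissible and $V=h_5$.

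**The overlap terms.** Let $\psi=\Phi(\kappa,u)$. We have $M(\sqrt\epsilon+\Omega)\le M(\sqrt\epsilon)+(\kappa\wedge\Omega)$ and $\kappa\wedge\Omega\le h_6+\dots+h_9$, where

$$h_6=\Phi(\kappa\wedge\zeta,u),\qquad h_7=\psi\wedge\frac{\sqrt{\alpha(\pi\wedge\eta\kappa)}}\eta,$$

$$h_8=\psi\wedge\frac{\sqrt{\beta(\rho\wedge\eta\kappa)}}\eta,\qquad h_9=\psi\wedge\frac{\sqrt{\kappa\epsilon}}\eta.$$

The masses $(0,0,\kappa\wedge\zeta)$ with perturbation $(0,0,h_6)$ form a 1-admissible design that satisfies (7) and has $V=h_6$.

If $\eta\ge1/8$, then $h_7\le8h_5$, $h_8\le8h_4$ and $h_9\le8h_3$. If $\eta>\bar\sigma$, then $\zeta\ge1/2$, so $h_7,h_8,h_9\le\psi\le2h_6$. It remains to treat the case $\eta<1/8$ and $\eta\le\bar\sigma$. Take

$$a_0=\frac{\pi\wedge\eta\kappa}4,\qquad b_0=\frac{\eta\kappa}4-a_0\le\frac\rho4,\qquad c_0=\frac{(1-2\eta)\kappa}8.$$

Then $p_0=\kappa/8$, $\sigma_0=2\eta<1/4$ and $c_0\ge3\kappa/32$, and (7) holds. For any $h\le\psi$, the directions in rows 3–5 scaled by $h$ satisfy $|\dot p|\le8\Phi(p_0,u)$ and $|\dot c|\le11c_0$. The remaining conditions are checked as follows.

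- For $h_7$, use the direction in row 5. We have $\eta h_7\le\eta\kappa$ and $\eta h_7\le\sqrt{\alpha(\pi\wedge\eta\kappa)}\le\pi$. Hence $\dot a=2\eta h_7\le8\Phi(a_0,\alpha)$, and $V\ge h_7/2$.
- For $h_8$, exchange the roles of $(a,\pi,\alpha)$ and $(b,\rho,\beta)$ and use the direction in row 4. The same calculation applies, and $V=h_8$.
- For $h_9$, use the direction in row 3. Then $|\dot a+\dot b-\sigma_0\dot p|=2\eta h_9\le2\sqrt{8\epsilon p_0}$, and $V=h_9$. $\square$

### A.4 Proof of Theorem 4

**Part (i).** We use $H=\{1\}$ and confidence level $\delta/3$ for each of three events below. This changes $D$ by at most a constant factor.

First we compare $g^\circ$ with $g$. Let $C_\varphi(z)=\varphi\ell(z)+(1-\varphi)\ell(-z)$. For each $z$, the map $\varphi\mapsto C_\varphi(z_0)-C_\varphi(z)$ is 2-Lipschitz and non-positive on $[0,\eta_0]$. It is therefore at most $2[\varphi-\eta_0]_+$. Outside $S$ we have $p(y=+1\mid x)\le\sigma(x)\le\eta_0+|\sigma(x)-\hat\sigma(x)|$. Integrating gives

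$$R(g^\circ)\le R(g)+2\sqrt\epsilon.\tag{9}$$

Next we construct a candidate in $\mathcal G^\circ$. Up to a term independent of $g$,

$$R(g^\circ)=a(\mathbb 1_Sf_g^+)-a(\mathbb 1_Sf_g^-)+p(\mathbb 1_Sf_g^-).$$

We estimate $a(\mathbb 1_Sf)$ and $p(\mathbb 1_Sf)$ without using the sample whose error is largest.

- If $\bar r_{\rm bN}$ is largest, use $\underline a_{\mathbb 1_S}$ and $\underline p_{\mathbb 1_S}$.
- If $\bar r_{\rm P}$ is largest, use $\underline p_{\hat\sigma\mathbb 1_S}-\underline b_{\mathbb 1_S}$ and $\underline p_{\mathbb 1_S}$.
- If $\bar r_{\rm U}$ is largest, use $\underline a_{\mathbb 1_S}$ and $\underline a_{\mathbb 1_S/\hat\sigma}+\underline b_{\mathbb 1_S/\hat\sigma}$.

All weights are at most $1/\eta_0$. Since $a+b=\sigma p$, the population version of each estimate is within $\sqrt\epsilon/\eta_0$ of its target. Let $g_1\in\mathcal G^\circ$ minimize the estimated risk. By Lemma 1 for at most three pairs, together with (5) and (9), with probability at least $1-\delta/3$,

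$$R(g_1)-R(g^*)\lesssim\big(\operatorname{med}\{\bar r_{\rm P},\bar r_{\rm bN},\bar r_{\rm U}\}+\sqrt\epsilon\big)/\eta_0.\tag{10}$$

Finally we guard against a large $\epsilon$. We have $\mathfrak R_{n,q}(\mathcal G^\circ)=\mathfrak R_{n,q}(\mathbb 1_S\mathcal G)\le\mathfrak R_{n,q}(\mathcal G)$. Theorem 1, applied to $\mathcal G$ and to $\mathcal G^\circ$, gives risk estimates $\tilde R$ and $\tilde R^\circ$. With probability at least $1-2\delta/3$, both have uniform error at most $K_0M(\infty)$, where $K_0$ is an absolute constant. This bound is known to the learner. Set

$$\check g=\begin{cases}\tilde g&\text{if }\tilde R(\tilde g)<\tilde R^\circ(g_1)-2K_0M(\infty),\\ g_1&\text{otherwise.}\end{cases}$$

In the first case, $R(\tilde g)\le R(g_1)$ and $R(\tilde g)\le R(g^*)+2K_0M(\infty)$. In the second case,

$$R(g_1)\le\tilde R(\tilde g)+3K_0M(\infty)\le R(g^*)+4K_0M(\infty).$$

So in both cases $R(\check g)\le\min\{R(g_1),\,R(g^*)+4K_0M(\infty)\}$. Together with (10), this proves (i).

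**Part (ii).** Let $k=\lfloor(d-1)/2\rfloor\ge d/4$, and choose $2k+1$ points shattered by $\mathcal G$. Use $2k$ of them as the $x_{j,\pm}$, and place the remaining masses on the last one. Take

$$(a_0,b_0,c_0)=\big(\pi(1-\pi),\ \pi\rho,\ \pi\kappa\big).$$

Condition (8) holds with $K=1/\pi_0$, and $2\sigma_0-1=\rho/(1-\pi)\ge\pi_0$. One of the five rows of the table therefore gives a $K$-admissible design with $V\ge\pi_0M(\sqrt\epsilon)/5$.

Since $a_0=b_0+c_0$, we have $(a_\theta-b_\theta-c_\theta)(x_{j,\pm})=\pm\gamma\theta_jV/(2k)$. The support is shattered, so $g^*$ is a Bayes classifier. With $\hat\theta_j=\hat g(x_{j,+})$, every classifier $\hat g$ thus satisfies

$$R(\hat g)-R(g^*)\ge\frac{\gamma V}{2k}\,d_H(\hat\theta,\theta).$$

Lemma 4 completes the proof. $\square$

### A.5 Proof of Corollary 1

Split each sample into two nearly equal parts. Let $\hat a,\hat b,\hat p$ be the empirical measures of the first parts, scaled to masses $\pi,\rho,1$. Choose $\hat\sigma\in\Sigma$ to minimize

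$$\hat J(h)=\hat p(h^2)-2\hat a(h)-2\hat b(h),$$

which is the validation criterion of Hsieh et al. (2019). With $\epsilon(h)=p((h-\sigma)^2)$, we have $\mathbb E\hat J(h)=\epsilon(h)-p(\sigma^2)$.

Let $h_0$ attain $\epsilon_\Sigma$, and put $\nu=\pi/n_{\rm P}+\rho/n_{\rm bN}+1/n_{\rm U}$ and $t'=\ln(2|\Sigma|/\delta)$. The difference $\hat J(h)-\hat J(h_0)$ is a sum of independent terms, each of size $O(\nu)$. Since $a,b\le p$, its variance is at most a constant times $\nu\,p((h-h_0)^2)\le4\nu\,\epsilon(h)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$\epsilon(\hat\sigma)-\epsilon_\Sigma\lesssim\sqrt{\nu t'\,\epsilon(\hat\sigma)}+\nu t'.$$

Hence $\epsilon(\hat\sigma)\lesssim\epsilon_\Sigma+\nu t'$. Now condition on the first parts, apply Theorem 4(i) to the second parts, and use $M(\sqrt\epsilon)\le\bar r_{\rm P}+\bar r_{\rm bN}+\sqrt\epsilon$. $\square$
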